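\documentclass[twoside,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbf{E}}

\title{The exact order of strong irreducibility for dominating sets in hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Wang, Wang and Xu constructed self-referential instances of the dominating set problem on $d$-uniform hypergraphs. In these instances a switch of two hyperedges reverses the answer and leaves a prescribed induced subgraph of order $n^c$ unchanged, for any $c<1$. We determine how far this extends when \emph{every} induced subgraph of the given order must be independent of the answer. For fixed $d\ge2$ and dominating sets of size $k$, with $k/n$ at most a small constant, the largest order attainable by any distribution of instances is
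\[
\Theta\Big(n^{1-\frac1{2d-2}}\big(k\ln(n/k)\big)^{\frac1{2d-2}}\Big).
\]
For the lower bound we construct two random hypergraphs, one with a unique solution and one with none, whose induced subgraphs of this order have exactly the same distributions. For $k\ge2$ they differ by a single switch. For the upper bound we show that, in every $d$-uniform hypergraph, the counts of induced subgraphs larger by a constant factor determine the number of solutions. For $k=\lfloor\ln n\rfloor$ the attainable exponents are therefore exactly $c\le1-1/(2d-2)$.
\end{abstract}

\section{Introduction}

A family of instances is self-referential when a small symmetry mapping exchanges its solvable and unsolvable members. Such families have been built for constraint satisfaction by Xu and Zhou \cite{XZ}, for cliques by Li et al.\ \cite{Li}, and for dominating sets in graphs by Zhou \cite{Zhou}. Their purpose is to show that a part of an instance does not reveal whether the whole has a solution.

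Zhou, Wang, Wang and Xu \cite{ZWWX} carried this approach to dominating sets of size $\ln n$ in the random hypergraph $G_d(n,p)$. Given an induced subgraph of order $n^c$, where $c<1$, they reverse the answer by switching two hyperedges outside it. They call this property \emph{irreducibility}, and interpret it as saying that subgraphs of sublinear order cannot represent the global structure of dominating sets. The switch, however, is hidden only from a subgraph fixed beforehand. It is natural to ask whether it can be hidden from all subgraphs at once.

The coins and boxes of \cite{ZWWX} illustrate the difference. Suppose we ask whether one of $n$ boxes holds a head. The row of $n$ tails agrees in $n-1$ boxes with the row whose only head is last, but the remaining box tells them apart. Suppose instead we ask whether the number of heads is odd, and toss the coins fairly. Turning over the last coin still reverses the answer. Now any $n-1$ boxes, even with the last among them, are independent of the answer. We call this second phenomenon \emph{strong irreducibility}. It is the analogue for induced subgraphs of the bounded indistinguishability of Bogdanov, Ishai, Viola and Williamson \cite{BIVW}.

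Two lines of earlier work bear on the question. The first concerns the \emph{$m$-deck} of a graph, the multiset of isomorphism types of its induced subgraphs of order $m$. Groenland, Johnston, Scott and Tan \cite{GJST} proved that it determines the degree sequence when $m\ge\sqrt{2n\log(2n)}$. Their moment argument also applies to neighborhoods of $k$-sets, so for graphs it determines the number of dominating $k$-sets at order $O(\sqrt{nk\ln(n/k)})$. Gandikota, Grootveld and Yang \cite{GGY} found distinct degree sequences with $\Omega(\sqrt{n/\log n})$ equal moments. Equal moments do not force equal subgraph counts, however. Moreover, when $d\ge3$ an induced subgraph does not even show whether two of its own vertices are neighbors.

The second line concerns polynomial approximation. For $d=3$, the condition that one given vertex dominates is closely related to the surjectivity function. Its approximate degree is $O(n^{3/4})$ by Sherstov \cite{ShAlg}, and Bun, Kothari and Thaler \cite{BKT} matched this up to logarithmic factors. A lower bound on approximate degree gives indistinguishable distributions on which the answers differ with some probability. Strong irreducibility requires the answers to differ always.

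In this paper we find the largest order of strong irreducibility for the dominating set problem, up to a constant factor, for every fixed $d$ and every $k$ up to a small multiple of $n$. For $k=\lfloor\ln n\rfloor$ its exponent is $1/2$ for graphs, $3/4$ for $d=3$, and $1-1/(2d-2)$ in general. The extremal instances have to be specially constructed: on the random instances of \cite{ZWWX}, counts of subgraphs of order $O(\ln^3n)$ give the answer with high probability.

\section{Strong irreducibility of two hitting set problems}

Throughout, $d\ge2$ is fixed and implicit constants may depend on $d$. Unless stated otherwise, hypergraphs are $d$-uniform on a set $V$ of $n$ vertices. The induced subgraph $G[W]$ is the labeled hypergraph formed by the hyperedges contained in $W$.

\begin{definition}
Random hypergraphs $G_0,G_1$ are \textbf{$m$-indistinguishable} if $G_0[W]$ and $G_1[W]$ have the same distribution whenever $|W|\le m$. A decision problem is \textbf{strongly irreducible at order $m$} if there are $m$-indistinguishable $G_0,G_1$ such that the answer is always no for $G_0$ and always yes for $G_1$.
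\end{definition}

\begin{definition}
A real function of $G$ is \textbf{$m$-local} if it is a sum of functions each of which is determined by $G[W]$ for some fixed $W$ with $|W|\le m$.
\end{definition}

An $m$-local function has the same expectation on two $m$-indistinguishable hypergraphs. We now look at the two problems compared in \cite{ZWWX}.

\subsection{The vertex cover problem: Small obstructions}

A vertex cover is a set of vertices that meets every hyperedge. A classical result bounds the order of strong irreducibility independently of $n$.

\begin{proposition}\label{prop:vc}
Having a vertex cover of size $k\le n$ is not strongly irreducible at order $m=d\binom{k+d}{d}$.
\end{proposition}

\begin{proof}
Suppose $G$ has no such cover, and take a minimal family of hyperedges $A_1,\dots,A_s$ with none. For each $i$, some $k$-set $B_i$ misses $A_i$ and meets all the other $A_j$. The theorem of Bollob\'as \cite{Bol} states that such a system of $d$-sets and $k$-sets has $s\le\binom{k+d}d$. Count the sets $W$ with $|W|\le m$ for which $G[W]$ has no cover of size at most $k$. This count is $m$-local, positive when the answer is no, and zero when the answer is yes.
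\end{proof}

\subsection{The dominating set problem: Switches and the critical order}

A set $S$ is \textbf{dominating} if every vertex outside $S$ lies in a hyperedge that meets $S$. Let $X_k(G)$ be the number of dominating sets of size $k$.

A \textbf{switch} replaces two hyperedges $T\cup\{s\}$ and $T'\cup\{s'\}$ by two new hyperedges $T\cup\{s'\}$ and $T'\cup\{s\}$. It preserves all degrees, and it is the symmetry mapping used in \cite{ZWWX}. The critical order will be
\[
\Lambda=\Lambda_d(n,k)=n\left(\frac{k\ln(n/k)}{n}\right)^{1/(2d-2)}.
\]

\subsection{Main results}

\begin{theorem}\label{th:lower}
For every $d\ge2$ there is $c_1>0$ such that, whenever $1\le k\le c_1n$, there are $c_1\Lambda$-indistinguishable random hypergraphs $G_0,G_1$ that always satisfy $X_k(G_0)=0$ and $X_k(G_1)=1$. If $k\ge2$, they can be coupled so that $G_1$ is obtained from $G_0$ by one switch, always on the same $2d$ vertices.
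\end{theorem}

Thus the switch turns an unsolvable instance into a uniquely solvable one, yet it preserves the distribution of every induced subgraph of order $c_1\Lambda$. This includes the subgraphs that contain the switched hyperedges. No construction can gain more than a constant factor.

\begin{theorem}\label{th:upper}
For every $d\ge2$ there is $c_2$ such that, whenever $1\le k\le n/2$, some $c_2\Lambda$-local function $P$ satisfies $|P(G)-X_k(G)|\le1/3$ for all $G$. Consequently, having a dominating set of size $k$ is not strongly irreducible at order $c_2\Lambda$, and the $m$-deck of any hypergraph $G$ determines $X_k(G)$ when $c_2\Lambda\le m\le n$.
\end{theorem}

For $k=\lfloor\ln n\rfloor$, the largest order of strong irreducibility is therefore
\[
\Theta\big(n^{1-1/(2d-2)}(\ln n)^{1/(d-1)}\big),
\]
compared with $O(\ln^dn)$ for vertex cover. Theorem~\ref{th:upper} is consistent with \cite{ZWWX}, where only one subgraph is inspected. For the instances studied there, much smaller subgraphs suffice.

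\begin{theorem}\label{th:random}
Let $k=\lfloor\ln n\rfloor$ and $M=\binom{n-1}{d-1}-\binom{n-1-k}{d-1}$. Suppose, as in \cite{ZWWX}, that $p=O(n^{2-d})$ and $(1-p)^M=O(\ln^2n/n)$. There is an isomorphism-invariant $O(\ln^3n)$-local function that, with high probability, equals $X_k$ on $G_d(n,p)$ and on every hypergraph obtained from it by one switch.
\end{theorem}

Theorem~\ref{th:lower} concerns two distributions. For two individual hypergraphs we obtain a weaker, but still polynomial, bound.

\begin{theorem}\label{th:pair}
For large $n$ and $1\le k\le n/2$, there are hypergraphs $G_0,G_1$ with $X_k(G_0)=0$ and $X_k(G_1)=1$ that have the same $m$-deck, where $m=\Omega(n^{1/4}/\sqrt{\ln n})$.
\end{theorem}

The last two theorems are proved in the Appendix.

\section{Proof of Theorem \ref{th:lower}}

The construction has three stages. We first show that the hyperedges at one dominating vertex can be imitated locally by a signed combination of non-dominating ones. We then remove the negative signs by hiding this vertex among many candidates. Finally, we join independent blocks by a parity condition.

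\subsection{Extrapolation and duality}

Both lemmas below are standard. The first is the estimate behind the search lower bound of \cite{BCWZ}. We write $|y|$ for the number of ones in $y$.

\begin{lemma}\label{lem:extra}
There is an absolute constant $c_0\ge1$ with the following property. If $1\le a,J\le N/2$ are integers and $Q$ is a polynomial of degree at most $a$ on $\{0,1\}^N$, then
\[
|Q(0)|\le c_0\exp\Big(c_0a^2/N+3a\sqrt{J/N}\Big)\max_{|y|\ge J}|Q(y)|.
\]
\end{lemma}

\begin{proof}
By symmetrization \cite{MP}, the average of $Q$ over $|y|=j$ is a polynomial $q(j)$ of degree at most $a$. Coppersmith and Rivlin \cite{CR} proved that a polynomial of degree $a\le\ell$, bounded by $1$ in absolute value at $0,1,\dots,\ell$, is bounded by $e^{O(1+a^2/\ell)}$ on $[0,\ell]$. We apply this on $[J,N]$. Put $s=J/(N-J)\le2J/N$. By the extremal property of the Chebyshev polynomial $T_a$,
\[
|q(0)|\le T_a(1+2s)\max_{[J,N]}|q|\le e^{2a\sqrt s}\max_{[J,N]}|q|.\qedhere
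\]
\end{proof}

\begin{lemma}\label{lem:dual}
Let $\mathcal F$ be a linear space of real functions on a finite set, containing the constants. Let $\pi$ be a distribution on this set, $A$ a nonempty subset, and $K>1$. If $|\E_\pi f|\le K\max_A|f|$ for all $f\in\mathcal F$, then there are distributions $\pi_+,\pi_-$ on $A$ with
\[
\E_\pi f=\frac{1+K}2\,\E_{\pi_+}f+\frac{1-K}2\,\E_{\pi_-}f\qquad(f\in\mathcal F).
\]
\end{lemma}

\begin{proof}
The functional $f|_A\mapsto\E_\pi f$ is well defined and has norm at most $K$. By the Hahn--Banach theorem it is given by a signed measure $\sigma$ on $A$ with total mass $1$ and $\|\sigma\|_1\le K$. Add a point mass of weight $(K-\|\sigma\|_1)/2$ to both the positive and the negative part of $\sigma$, and normalize the two parts.
\end{proof}

For $b\ge2$, apply Lemma~\ref{lem:extra} to polynomials of degree at most $b$ on $\{0,1\}^{b^2}$, with $J=1$. The factor is the absolute constant $K_0=c_0e^{c_0+3}$. Put $\varepsilon=(K_0-1)/(K_0+1)$. Lemma~\ref{lem:dual}, applied to the point mass $\delta_0$ at the zero vector, gives distributions $\nu_+,\nu_-$ on the \emph{nonzero} vectors of $\{0,1\}^{b^2}$ such that
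\begin{equation}\label{eq:gadget}
\nu_+\quad\text{and}\quad\lambda=(1-\varepsilon)\delta_0+\varepsilon\nu_-\quad\text{agree on every $b$ coordinates.}
\end{equation}

We now fix the parameters for this section. Let $N$ be large in terms of $d$, and put
\[
K=N^{1/(8d)},\qquad J=\left\lceil\frac{2\ln N}{\ln(1/\varepsilon)}\right\rceil,\qquad a=\big\lfloor\eta\sqrt{N\ln N}\big\rfloor,
\]
\[
m=\Big\lfloor\kappa N\Big(\frac{\ln N}N\Big)^{1/(2d-2)}\Big\rfloor .
\]
For any number of variables between $N/2$ and $N$, the factor in Lemma~\ref{lem:extra} is at most $c_0N^{O(\eta+\eta^2)}$. We may therefore choose the constant $\eta>0$ so that every polynomial $Q$ of degree at most $a$ in that many variables satisfies
\begin{equation}\label{eq:extra}
|Q(0)|\le\frac K5\max_{|y|\ge J}|Q(y)|.
\end{equation}
We then choose the constant $\kappa>0$ with $3\kappa^{d-1}/\eta\le e^{-6}$.

\subsection{Imitating a single dominating vertex}

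Let $r=d-2$, and let $U,Z$ be disjoint sets of size $N$. A \textbf{system} over $Z$ is a tuple $L=(L_u)_{u\in U}$ with $L_u\subseteq\binom Zr$. It is \textbf{full} if every $L_u$ is nonempty. We regard $L$ as the $(d-1)$-uniform hypergraph with hyperedges $\{u\}\cup R$, $R\in L_u$, so that $m$-local functions of systems are defined. If a new vertex is added to each of these hyperedges, it dominates $U$ exactly when $L$ is full.

\begin{lemma}\label{lem:one}
There is a distribution $\rho$ on full systems such that every $m$-local function $P$ satisfies
\[
|\E_\rho P|\le K\max_{L\text{ not full}}|P(L)|.
\]
\end{lemma}

The difficulty is that $m$ vertices may span far more than $m$ hyperedges, so $P$ may have very high degree as a polynomial. Steps 1--3 below restrict $P$ to a sparse family of hyperedges on which this does not happen. Step 4 composes \eqref{eq:gadget} with \eqref{eq:extra}, in the spirit of the lower bounds for the AND-OR tree \cite{BT,ShTree}.

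\begin{proof}
By scaling, it suffices to prove $|\E_\rho P|\le K$ when $|P|\le1$ on systems that are not full.

If $r=0$, a system is a vector $y\in\{0,1\}^U$, where $y_u=1$ means that $L_u$ is empty. The only full system is $y=0$, and $P$ has degree at most $m\le a$. So \eqref{eq:extra} applies. From now on let $r\ge1$.

\medskip
\noindent\textbf{Step 1: A bound on all systems.}
Fix $U_0\subseteq U$ of size $m+1$. For $I\subseteq U_0$, let $L^I$ be obtained from $L$ by emptying $L_u$ for all $u\in I$. Each term of $P$ ignores some vertex of $U_0$, so
\[
\sum_{I\subseteq U_0}(-1)^{|I|}P(L^I)=0.
\]
No $L^I$ with $I\ne\varnothing$ is full. Hence $|P(L)|\le2^{m+1}$ for every $L$.

\medskip
\noindent\textbf{Step 2: Writing $P$ as an average of bounded terms.}
Given a map $f:Z'\to Z''$ and a system $L$ over $Z''$, define the system $f^*L$ over $Z'$ by
\[
(f^*L)_u=\Big\{R\in\binom{Z'}r: f(R)\in L_u\Big\}.
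\]
Then $(f\circ g)^*L=g^*(f^*L)$. Let $\bar P(L)=\E_\sigma P(\sigma^*L)$, where $\sigma$ is a uniform permutation of $Z$. Both bounds on $P$ hold for $\bar P$. Each term of $P$ is a function of $w^*L$ for some injection $w:[m]\to Z$. Therefore
\[
\bar P(L)=\E_w\,\phi(w^*L),
\]
where $w$ is a uniform injection and $\phi$ is a function of systems over $[m]$. By averaging, we may take $\phi$ invariant under permutations of $[m]$.

We bound $\phi$ by polarization. Fix a system $F$ over $[m]$ and a nonempty $I\subseteq[m]$, and let $f:Z\to I$ be a uniform random map. For each injection $w$, the map $f\circ w$ is uniform among all maps $[m]\to I$. Thus
\[
\Big|\sum_{g:[m]\to I}\phi(g^*F)\Big|=|I|^m\,\big|\E_f\bar P(f^*F)\big|\le m^m2^{m+1}.
\]
Inclusion--exclusion over $I$ leaves only the bijections $g$:
\[
m!\,\phi(F)=\sum_{I\subseteq[m]}(-1)^{m-|I|}\sum_{g:[m]\to I}\phi(g^*F).
\]
It follows that
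\begin{equation}\label{eq:kernel}
|\phi(F)|\le2(4e)^m\le e^{3m}.
\end{equation}

\medskip
\noindent\textbf{Step 3: A sparse family of hyperedges.}
Let $b=\lceil m/a\rceil$. Since $d\ge3$ and $N$ is large, $\ln N\le b\le2m/a$. Hence
\[
b\Big(\frac mN\Big)^r\le\frac{2N}a\Big(\frac mN\Big)^{d-1}\le\frac{3\kappa^{d-1}}\eta\le e^{-6}.
\]
Choose independent uniform $r$-sets $R_{u,i}\subseteq Z$ for $u\in U$ and $1\le i\le b^2$. Given an $m$-set $W\subseteq Z$, call $u$ \emph{heavy} if $R_{u,i}\subseteq W$ for at least $b$ indices $i$. This has probability at most
\[
\binom{b^2}b\Big(\frac mN\Big)^{rb}\le\Big(eb\Big(\frac mN\Big)^r\Big)^b\le e^{-5b}.
\]
Call $W$ \emph{bad} if at least $a$ vertices are heavy. By independence, this has probability at most $N^ae^{-5ab}\le e^{-4ab}\le e^{-4m}$. Fix sets $R_{u,i}$ for which the fraction of bad $m$-sets is at most $e^{-4m}$. This choice does not depend on $P$. Define
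\[
P'(L)=\E_w\big[\phi(w^*L)\,\mathbf 1\{w([m])\text{ is not bad}\}\big].
\]
By \eqref{eq:kernel}, $|P'-\bar P|\le1$. So $|P'|\le2$ on systems that are not full, and $|P'|\le2^{m+2}$ on all systems.

For $x=(x_u)_{u\in U}$ with $x_u\in\{0,1\}^{b^2}$, define $L(x)_u=\{R_{u,i}:x_{u,i}=1\}$. This system is full exactly when every $x_u$ is nonzero. Let $\rho$ be the distribution of $\sigma^*L(x)$, where $\sigma$ is a uniform permutation and the $x_u$ are drawn independently from $\nu_+$. It is supported on full systems.

\medskip
\noindent\textbf{Step 4: Extrapolation.}
In this step the $x_u$ are always independent. For $A\subseteq U$, let $\Psi(A)$ be the mean of $P'(L(x))$ when $x_u\sim\nu_-$ on $A$ and $x_u\sim\nu_+$ elsewhere. Then
\[
|\E_\rho P|\le|\Psi(\varnothing)|+1,
\]
so we may assume $|\Psi(\varnothing)|\ge1$. Choose $A$ to maximize $\varepsilon^{|A|/2}|\Psi(A)|$, and put $\mu=|\Psi(A)|$. Comparing with the empty set gives $\mu\ge|\Psi(\varnothing)|$ and $\varepsilon^{|A|/2}2^{m+2}\ge1$. Hence $|A|=O(m)$, and in particular $|A|\le N/2$.

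For $y\in\{0,1\}^{U\setminus A}$ with support $Y$, let $Q(y)$ be the mean of $P'(L(x))$ when $x_u\sim\nu_-$ on $A$, $x_u\sim\lambda$ on $Y$, and $x_u\sim\nu_+$ elsewhere. Thus $|Q(0)|=\mu$.

A term $\phi(w^*L(x))$ of $P'$ reads only the bits $x_{u,i}$ with $R_{u,i}\subseteq w([m])$. If $u$ is not heavy for $w([m])$, the term reads fewer than $b$ bits of $x_u$. By \eqref{eq:gadget}, its mean then does not depend on $y_u$. Fewer than $a$ vertices are heavy for each term, so $Q$ has degree less than $a$.

Now expand the mixture $\lambda$ at every $u\in Y$. With probability $\varepsilon^{|y|}$, all these $x_u$ are drawn from $\nu_-$. Otherwise one of them is zero and $L(x)$ is not full. By the choice of $A$,
\[
|Q(y)|\le2+\varepsilon^{|y|}|\Psi(A\cup Y)|\le2+\varepsilon^{|y|/2}\mu.
\]
Since $\varepsilon^{J/2}\le1/N$, inequality \eqref{eq:extra} gives $\mu\le\frac K5(2+\mu/N)$. As $K\le N$, we get $\mu\le K/2$. Therefore $|\E_\rho P|\le K/2+1\le K$.
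\end{proof}

\subsection{A unique full candidate or none}

Let $C$ be a further set of $N$ vertices, called \textbf{candidates}. An \textbf{array} on $(C,U,Z)$ assigns a system $L^{s}$ to each $s\in C$. We regard it as the $d$-uniform hypergraph with hyperedges $\{s,u\}\cup R$, $R\in L^s_u$. A candidate is full if its system is full.

Taking a disjunction to pass from a one-sided bound to an exact separation is an idea of Sherstov \cite{ShMP}. Correcting a small error while preserving low moments goes back to Razborov and Sherstov \cite{RS}. The version below keeps the solution unique.

\begin{lemma}\label{lem:array}
There are $m$-indistinguishable distributions $\mathcal D_0,\mathcal D_1$ on arrays such that an array from $\mathcal D_j$ always has exactly $j$ full candidates.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:dual} and \ref{lem:one}, there are distributions $\rho_{+1},\rho_{-1}$ on systems that are not full such that, for every $m$-local $f$,
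\begin{equation}\label{eq:signed}
\E_\rho f=\frac12\sum_{z=\pm1}(1+Kz)\,\E_{\rho_z}f.
\end{equation}
To sample from $\mathcal D_1$, choose a uniform candidate and draw its system from $\rho$. Draw all other systems independently from $\frac12(\rho_{+1}+\rho_{-1})$.

Let $|W|\le m$, and prescribe the subgraph induced on $W$. We may assume that some array induces it. The indicator of this event is then a product $\prod_{s\in C}f_s(L^s)$, where each $f_s$ is $m$-local and $f_s=1$ for $s\notin W$. For $z\in\{\pm1\}^C$, put
\[
\Phi(z)=\prod_{s\in C}\E_{\rho_{z_s}}f_s,\qquad g(z)=\frac KN\sum_{s\in C}z_s.
\]
The function $\Phi$ depends on at most $m$ coordinates. By \eqref{eq:signed}, the event has probability $\E_z[(1+g)\Phi]$ under $\mathcal D_1$, where $z$ is uniform.

We replace $1+g$ by a nonnegative function. Let $g_1=g\,\mathbf 1\{|g|>1/2\}$, and let $g_2$ be the part of the Fourier expansion of $g_1$ of degree at most $m$. By Hoeffding's inequality, each Fourier coefficient of $g_1$ has absolute value at most $\E|g_1|\le2Ke^{-N/(8K^2)}$. Hence
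\[
|g_2|\le(N+1)^m\cdot2Ke^{-N/(8K^2)}\le\frac12,
\]
because $N/K^2=N^{1-1/(4d)}$ while $m\ln(N+1)=N^{1-1/(2d-2)+o(1)}$. Thus
\[
h=1+(g-g_1)+g_2
\]
is nonnegative and has the same Fourier coefficients as $1+g$ up to degree $m$. In particular, $\E h=1$.

To sample from $\mathcal D_0$, draw $z$ with probability $2^{-N}h(z)$, and then draw each $L^s$ independently from $\rho_{z_s}$. No candidate is full. The event above has probability $\E_z[h\Phi]=\E_z[(1+g)\Phi]$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

Let $N=\lfloor n/(7k)\rfloor$, which is large when $c_1$ is small. By the choice of $m$, we have $km=\Omega(\Lambda)$.

To attach a \textbf{test} to a nonempty vertex set $A$, take a set $T$ of $d-1$ new vertices and add the hyperedges $T\cup\{s\}$ for $s\in A$. No other hyperedge will meet $T$. A set therefore dominates $T$ exactly when it meets $T\cup A$.

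\medskip
\noindent\textbf{Case 1: $k\ge2$.}
We spread the answer over many blocks by a parity twist, as in the construction of Cai, F\"urer and Immerman \cite{CFI}. For $1\le i<k$, the block $V_i$ consists of six disjoint $N$-sets: $U_i$, $Z_i$, and $C_i^{\alpha\beta}$ for $\alpha,\beta\in\{0,1\}$. Let $C_i$ be the union of the last four. A candidate in $C_i^{\alpha\beta}$ has \emph{entry} $\alpha$ and \emph{exit} $\beta$. Let $C_k=\{s_0,s_1\}$ consist of two more candidates, both regarded as full.

For $x\in\{0,1\}^k$, give $s_\beta$ the entry $\beta\oplus x_k$ and the exit $\beta$. Define a random hypergraph $G(x)$ as follows.
\begin{enumerate}
\item For $i<k$ and each $\alpha,\beta$, place an independent array on $(C_i^{\alpha\beta},U_i,Z_i)$. Draw it from $\mathcal D_1$ if $\alpha\oplus\beta=x_i$, and from $\mathcal D_0$ otherwise.
\item Attach two tests to each of $C_1,\dots,C_k$.
\item For $i<k$ and $\xi\in\{0,1\}$, attach a test to the set formed by the candidates in $C_i$ with exit $\xi$ and the candidates in $C_{i+1}$ with entry $1-\xi$.
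\item Attach a test to the set of candidates in $C_1$ with entry $0$, and a test to $\{s_1\}$.
\item At most $6Nk+4dk\le n$ vertices have been used. Add vertices to reach $n$. Let $V^*$ be the set of vertices in no test and in no $U_i$, and add all $d$-subsets of $V^*$ as hyperedges.
\end{enumerate}

We first count solutions. For each $i$, a dominating set meets the union of $C_i$ and its two tests from item 2. These $k$ unions are disjoint, so a dominating $k$-set has exactly one vertex $v_i$ in each. Since $v_i$ must dominate both tests, it lies in $C_i$.

Any such choice dominates $V^*$. It dominates $U_i$ exactly when $v_i$ is full. It dominates the tests of item 3 exactly when the exit of each $v_i$ equals the entry of $v_{i+1}$. It dominates those of item 4 exactly when $v_1$ has entry $0$ and $v_k$ has exit $1$.

For each $i\le k$ and each $\alpha$, the set $C_i$ has exactly one full candidate with entry $\alpha$, and its exit is $\alpha\oplus x_i$. Starting from entry $0$, the vertices $v_1,\dots,v_k$ are therefore forced, and
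\[
X_k(G(x))=x_1\oplus\dots\oplus x_k.
\]
Let $G_j$ be $G(x)$ for a uniform $x$ of parity $j$. Then $X_k(G_j)=j$ always.

Next let $|W|\le(k-1)m$. Some $i<k$ has $|W\cap V_i|\le m$. The bit $x_i$ affects only the four independent arrays inside $V_i$. By Lemma~\ref{lem:array}, flipping it does not change the distribution of $G(x)[W]$. This flip is a bijection between the two parities, so $G_0$ and $G_1$ are $(k-1)m$-indistinguishable. For small $c_1$ we have $(k-1)m\ge c_1\Lambda$.

Finally, couple $G_0$ and $G_1$ by flipping $x_k$ and keeping all arrays. Only the two tests of item 3 with $i=k-1$ are affected. One is joined to $s_0$, the other to $s_1$, and the flip exchanges these two vertices. This is a switch on a fixed set of $2d$ vertices.

\medskip
\noindent\textbf{Case 2: $k=1$.}
Let $G_j$ consist of one array from $\mathcal D_j$ and two tests attached to $C$, completed as in item 5. Its dominating vertices are exactly the full candidates. Lemma~\ref{lem:array} completes the proof. \qed

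\section{Proof of Theorem \ref{th:upper}}

We adapt to induced subgraphs the method by which Sherstov \cite{ShAlg} approximated DNF formulas and surjectivity. A conjunction is approximated by a polynomial with moderate coefficients, and then each monomial is approximated separately.

\subsection{Approximating the absence of hyperedges}

The \textbf{weight} of a polynomial is the sum of the absolute values of its coefficients. It is submultiplicative, and it does not increase when $y_i^2$ is replaced by $y_i$.

\begin{lemma}\label{lem:and}
For $N\ge1$ and $t\ge1$, each of $\prod_i(1-y_i)$ and $\prod_iy_i$ is approximated on $\{0,1\}^N$ within $e^{-t}$ by a multilinear polynomial of degree $O(\sqrt{Nt})$ and weight $e^{O(\sqrt{Nt})}$.
\end{lemma}

\begin{proof}
The statement without the weight bound is due to Buhrman, Cleve, de Wolf and Zalka \cite{BCWZ}; see also \cite[Theorem 1.4]{ShAlg}. (For error below $2^{-N}$, use the exact polynomial.) After symmetrization, the approximation of the first product is $q(y_1+\dots+y_N)$. Here $|q|\le2$ on $\{0,\dots,N\}$, and $q$ has degree at most some $D=O(\sqrt{Nt})$ with $1\le D\le N$.

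Let $h=\lfloor N/D\rfloor\ge N/(2D)$, and apply Lagrange interpolation at $0,h,\dots,Dh$. Each factor $y_1+\dots+y_N-ih$ has weight at most $2N$. So the total weight is at most
\[
2\sum_{j=0}^D\frac{(2N/h)^D}{j!\,(D-j)!}=\frac{2(4N/h)^D}{D!}\le2(8e)^D.
\]
Substituting $1-y_i$ for $y_i$ gives the second product and multiplies the weight by at most $2^D$.
\end{proof}

For $\mathcal A\subseteq\binom Vd$, let $I_{\mathcal A}(G)$ be the indicator that no member of $\mathcal A$ is a hyperedge of $G$. Note that $I_{\mathcal A}I_{\mathcal B}=I_{\mathcal A\cup\mathcal B}$.

\begin{lemma}\label{lem:empty}
Let $0\le r\le d$ and $R\subseteq V$, and suppose that every member of $\mathcal A$ has at most $r$ vertices outside $R$. For $t\ge1$, the function $I_{\mathcal A}$ is approximated within $e^{-t}$ by an $m$-local function with
\[
m=|R|+O\big(n(t/n)^{1/(r+1)}\big).
\]
\end{lemma}

\begin{proof}
We use induction on $r$. If $r=0$, then $I_{\mathcal A}$ is determined by $G[R]$. The case $t\ge n$ is also immediate, since every function is $n$-local.

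Let $r\ge1$ and $\tau=(t/n)^{1/(r+1)}<1$. Put $N=\lceil n\tau^{r-1}\rceil$. Since $n\tau^{r-1}\ge t\ge1$, we have $\sqrt{N(t+1)}\le2n\tau^r$. Partition $V\setminus R$ into sets $B_1,\dots,B_N$, possibly empty, of size at most $2\tau^{1-r}$. Let $\mathcal A_j$ consist of the members of $\mathcal A$ that meet $B_j$ or lie inside $R$. Then $I_{\mathcal A}=\prod_jI_{\mathcal A_j}$.

By Lemma~\ref{lem:and}, $I_{\mathcal A}$ is within $e^{-t-1}$ of a linear combination of products $\prod_{j\in J}I_{\mathcal A_j}$ with $|J|=O(n\tau^r)$ and total weight $e^{O(n\tau^r)}$. Each product is $I_{\mathcal B}$ for $\mathcal B=\bigcup_{j\in J}\mathcal A_j$. Every member of $\mathcal B$ has at most $r-1$ vertices outside
\[
R_J=R\cup\bigcup_{j\in J}B_j,\qquad|R_J|=|R|+O(n\tau).
\]
Approximate each product within $e^{-t'}$ by the induction hypothesis. Since $t\le n\tau^r$, some $t'=O(n\tau^r)$ makes the total additional error at most $e^{-t-1}$. The result is $m$-local with
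\[
m=|R|+O(n\tau)+O\big(n(t'/n)^{1/r}\big)=|R|+O(n\tau).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}

Put $t=\ln\big(6\binom nk\big)$. For $k\le n/2$ we have $t=O(k\ln(n/k))$, $k=O(t)$ and $t=O(n)$.

Fix a $k$-set $S$. For $u\notin S$, let $\mathcal A_u$ be the family of $d$-sets that contain $u$ and meet $S$. The indicator that $S$ is dominating equals
\[
\prod_{u\notin S}(1-I_{\mathcal A_u}).
\]
By Lemma~\ref{lem:and}, it is within $e^{-t}$ of a linear combination of products $\prod_{u\in T}I_{\mathcal A_u}$ with $|T|=O(\sqrt{nt})$ and total weight $e^{O(\sqrt{nt})}$.

Every member of $\bigcup_{u\in T}\mathcal A_u$ has at most $d-2$ vertices outside $S\cup T$. Apply Lemma~\ref{lem:empty} to each product with $r=d-2$ and error $e^{-t'}$, where $t'=O(\sqrt{nt})$ makes the total additional error at most $e^{-t}$. The resulting function is $m$-local with
\[
m=k+O(\sqrt{nt})+O\Big(n\big(\sqrt{t/n}\big)^{1/(d-1)}\Big)=O(\Lambda).
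\]
Let $P$ be the sum of these functions over all $S$. Then $P$ is $c_2\Lambda$-local for a suitable $c_2$, and
\[
|P-X_k|\le2e^{-t}\binom nk=\frac13.
\]

If $G_0$ never has a dominating $k$-set and $G_1$ always has one, then $\E P(G_0)\le1/3$ and $\E P(G_1)\ge2/3$. So they are not $c_2\Lambda$-indistinguishable.

Finally, let $c_2\Lambda\le m\le n$, and average $P$ over all permutations of $V$. Each term becomes a linear function of the $m$-deck. Since $X_k$ is invariant under permutations, it is the integer nearest to this average. \qed

\section{Conclusions}

For dominating sets of size $\lfloor\ln n\rfloor$, the effect of a switch can be hidden from all induced subgraphs of order $n^c$ precisely when $c\le1-1/(2d-2)$. Strong irreducibility thus separates domination from vertex cover, in agreement with the distinction drawn in \cite{ZWWX}. The optimal instances, however, make no use of solution independence, since they never have two solutions.

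Our results concern the information carried by subgraphs and give no bound on running time. We also have not found the largest order at which two individual hypergraphs with different answers can share a deck. For $k=\lfloor\ln n\rfloor$, Theorems~\ref{th:upper} and \ref{th:pair} place its exponent between $1/4$ and $1-1/(2d-2)$.

\appendix

\section{Counting solutions in the random hypergraph}

\begin{proof}[Proof of Theorem \ref{th:random}]
For a $k$-set $S$, let $U(S)$ be the set of vertices outside $S$ that it does not dominate. For $T\subseteq V\setminus S$, let $E(S,T)$ be the set of hyperedges that meet both $S$ and $T$. Then $T\subseteq U(S)$ exactly when $E(S,T)=\varnothing$.

Let $j=\lceil A\ln^2n\rceil$ for a large constant $A$, and let $|T|=j$. The number of $d$-sets that meet both $S$ and $T$ is $jM$ if $d=2$. If $d\ge3$ it is at least $jM-j^2kn^{d-3}$, and $pj^2kn^{d-3}=o(1)$. Hence
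\[
\Pr\big(\exists S:|U(S)|\ge j\big)\le2n^k\Big(\frac{en(1-p)^M}j\Big)^j\le2n^ke^{-j}=o(1).
\]
For $|T|\le2j$, the variable $|E(S,T)|$ is binomial with mean at most $2jkn^{d-2}p=O(\ln^3n)$. Let $h=\lceil B\ln^3n\rceil$, with $B$ large in terms of $A$. Then $\Pr(|E(S,T)|\ge h)\le e^{-h}$, which permits a union bound over the $e^{O(\ln^3n)}$ pairs $(S,T)$.

A switch increases $|U(S)|$ by at most $2d$ and $|E(S,T)|$ by at most $2$. So with high probability, $G_d(n,p)$ and all its switches satisfy $|U(S)|\le2j$ and $|E(S,T)|\le2h$ for all $S$ and all $|T|\le2j$. Define
\[
P(G)=\sum_{|S|=k}\ \sum_{\substack{T\subseteq V\setminus S\\|T|\le2j}}(-1)^{|T|}\sum_{\substack{F\subseteq E(S,T)\\|F|\le2h}}(-1)^{|F|}.
\]
This function is isomorphism-invariant. It is $2dh$-local, since each term checks for at most $2h$ given hyperedges. Under the bounds above, the sum over $F$ is the indicator of $T\subseteq U(S)$. The sum over $T$ is then the indicator of $U(S)=\varnothing$. Thus $P=X_k$.
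\end{proof}

\section{Two hypergraphs with the same deck}

\begin{proof}[Proof of Theorem \ref{th:pair}]
We use the classical pigeonhole argument for the Prouhet--Tarry--Escott problem (see \cite{BI}). Let $\ell=\lfloor\sqrt n\rfloor$ and $m=\lfloor c_3n^{1/4}/\sqrt{\ln n}\rfloor$. As $A$ ranges over the subsets of $[\ell]$, the vector of power sums $\big(\sum_{a\in A}a^i\big)_{0\le i\le m}$ takes at most $(\ell+1)^{(m+1)^2}$ values. For small $c_3>0$ this is less than $2^\ell$, so two distinct sets $A_0,A_1$ have the same vector.

Delete their common elements and translate both sets so that the least remaining element is $1$, say $1\in A_1$. The power sums still agree. By Newton's identities, $|A_0|=|A_1|>m\ge d$. The common sum $\sigma$ of the two sets is at most $\ell(\ell+1)/4\le n/3$.

Let $G_j$ have $k-1$ isolated vertices, one part of each size in $A_j$, and one more part of size $n-k+1-\sigma\ge2$. Its hyperedges are the $d$-sets that meet $d$ different parts. A dominating $k$-set consists of the isolated vertices and a part of size one. Hence $X_k(G_j)=j$.

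The isomorphism type of $G_j[W]$, for $|W|=m$, is determined by the multiset $\{b_1,\dots,b_s\}$ of sizes of the nonempty intersections of $W$ with the parts. The number of sets $W$ with a given multiset is a symmetric polynomial in the part sizes, of degree at most $b_1+\dots+b_s\le m$. It is therefore determined by the first $m$ power sums, and the two decks coincide.
\end{proof}

\end{document}
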